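# A Short Proof of Sequential Decomposition for Finite Dynamic Games with Asymmetric Information and Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite stochastic dynamic games with a finite horizon and perfect recall, in which agents receive private and common observations and need not observe one another's actions. Given a sufficient compression of the agents' private information, Ouyang, Tavafoghi and Teneketzis decompose such a game into stage-games indexed by common information based beliefs. Their main theorem states that a solution of this decomposition, if one exists, is a Bayesian Nash equilibrium. We give a short, self-contained proof under the same assumptions. We evaluate one stage while the deviating agent plays uniformly at random, multiply by a likelihood ratio, and sum over time. The proof needs no reduction to a partially observed control problem, no belief computed under an arbitrary deviation, and no preliminary theorem on best responses. The same calculation also gives closedness of best response.

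**Keywords:** dynamic games, asymmetric information, hidden actions, sequential decomposition, change of measure

## 1 Introduction

We consider finite games in which several agents control a Markovian system over a finite horizon. Each agent remembers his own actions, his private observations, and the observations that are common to everyone. The actions of the other agents may be hidden from him.

Two features make equilibria of such games hard to compute: (i) histories grow with time; (ii) the meaning of an observation depends on the strategies used earlier. Ouyang, Tavafoghi and Teneketzis (2023), henceforth OTT, deal with both by compressing each history into sufficient private information and a vector of common information based (CIB) beliefs. Their main result (OTT, Theorem 2) says that a profile of compressed strategies that is an equilibrium of every stage-game in a backward recursion is a Bayesian Nash equilibrium (BNE) of the dynamic game.

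The difficulty is that the stage-games test only one-stage deviations that use compressed information. A BNE must withstand deviations that last many stages and use the whole history. OTT bridge this gap by determining the structure of the deviating agent's optimization problem.

In this paper we bound his payoff directly. Every deviation is a reweighting of uniformly random play, and the weight depends only on what the deviating agent has seen and done. One conditional expectation, computed under uniform play, therefore controls all deviations.

### 1.1 Related Literature

Backward recursions on common beliefs appear in Nayyar et al. (2014) for games with strategy-independent beliefs. Ouyang et al. (2017), Vasal et al. (2019) and Tang et al. (2023) treat games with signaling and observable actions. Tavafoghi et al. (2018) allow hidden actions under positivity assumptions on states and private observations. OTT make no such assumptions and use one CIB belief for each agent.

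The only earlier proof we know of the theorem in this generality is that of OTT. It has five parts.

1. The policy-independence theorem of Tavafoghi et al. (2022) is used to find an agent's belief after an arbitrary deviation (OTT, Lemmas 1–2).
2. His best response problem is shown to be a partially observed Markov decision process (POMDP) on an enlarged state space (Lemmas 3–5).
3. POMDP theory (Kumar and Varaiya, 1986) is used to show that he has a compressed best response (Theorem 1).
4. The equilibrium condition is reduced to compressed deviations (Definition 6).
5. A backward induction rules out those deviations (Theorem 2).

Later work on related models also passes through the deviating agent's belief. Tang et al. (2024, Lemma 1) obtain an information state from a belief formula that is assumed to hold for all of the agent's strategies. For delayed sharing, Guvercin et al. (2026, Theorem 2) verify best responses by iterating a one-step inequality, after importing a recursion for the private belief and its policy-independence.

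Our tools are classical. The factorization of a path probability into one agent's contribution and the rest goes back to Kuhn (1953). It underlies both the sequence form (von Stengel, 1996) and policy-independence of beliefs. Witsenhausen (1988) used changes of measure in decentralized control, and our weight is the per-decision importance ratio of Precup et al. (2000). Summing one-step inequalities is the usual verification argument of dynamic programming; compare the performance difference identity of Kakade and Langford (2002). The idea of defining each agent's CIB belief through his uniform strategy is due to OTT.

### 1.2 Contribution

Our contribution is a simpler proof of OTT's Theorem 2, with no added assumption and with deviations ranging over all behavioral strategies. Of the five parts above, we keep only the uniform-play case of the first, which we prove from the definitions. A likelihood ratio and a telescoping sum replace everything else, including both imported theorems.

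The same calculation proves OTT's Theorem 1. Like the original results, ours do not assert that the decomposition has a solution.

### 1.3 Organization

Section 2 describes the model and Section 3 outlines the argument. Section 4 recalls the compression of information. Section 5 contains the theorems and their proofs. Section 6 treats an example, Section 7 treats games without common observations, and Section 8 concludes. The Appendix matches our statements with those of OTT, whose results we number as in their arXiv version.

## 2 Model

The model is that of OTT.

### 2.1 System Dynamics

The agents are $i\in\mathcal N=\{1,\dots,N\}$ and the times are $t\in\mathcal T=\{1,\dots,T\}$. At time $t$ the state is $X_t$. Agent $i$ receives a private observation $Y^i_t$ and a common observation $Z_t$, and then takes an action $A^i_t$. These variables take values in finite sets, denoted by the corresponding calligraphic letters. An omitted agent index denotes the vector over all agents, and $-i$ denotes the agents other than $i$.

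The dynamics are
$$
X_{t+1}=f_t(X_t,A_t,W^x_t),\qquad Y^i_t=O^i_t(X_t,A_{t-1},W^i_t),\qquad Z_t=O^c_t(X_t,A_{t-1},W^c_t),
$$
where $X_1$ and all noise variables are mutually independent, and there is no action at time $0$.

Thus $(X_1,Y_1,Z_1)$ has a fixed probability mass function (PMF) $K_0$. Given all states, observations and actions through time $t$, the triple $(X_{t+1},Y_{t+1},Z_{t+1})$ has a PMF $K_t(\cdot\mid X_t,A_t)$ that does not depend on the strategies. To treat the last stage like the others, we take all variables at time $T+1$ to be constants.

### 2.2 Information Structure, Strategies and Utilities

The common information is $C_t=Z_{1:t}$, and agent $i$ knows $H^i_t=(C_t,Y^i_{1:t},A^i_{1:t-1})$. A behavioral strategy $g^i$ specifies a PMF $g^i_t(\cdot\mid h^i_t)$ on $\mathcal A^i_t$ for every $t$ and $h^i_t$.

The agents randomize independently. Under a profile $g$, the path $(x_{1:t+1},y_{1:t+1},z_{1:t+1},a_{1:t})$ therefore has probability
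$$
K_0(x_1,y_1,z_1)\prod_{\tau=1}^{t}\Big[K_\tau(x_{\tau+1},y_{\tau+1},z_{\tau+1}\mid x_\tau,a_\tau)\prod_{j\in\mathcal N}g^j_\tau(a^j_\tau\mid h^j_\tau)\Big].
\tag{1}
$$
Agent $i$'s total utility is $U^i=\sum_{t=1}^T u^i_t(X_t,A_t)$.

### 2.3 Equilibrium Concept

A profile $g^*$ is a BNE if $\mathbb E^{g^i,g^{*-i}}[U^i]\le \mathbb E^{g^*}[U^i]$ for every agent $i$ and every behavioral strategy $g^i$.

## 3 Objective and Methodology

### 3.1 Objective

Given a solution of the decomposition, we want an upper bound on each agent's expected utility that holds for all of his strategies and is attained by the prescribed one.

### 3.2 Methodology

We fix an agent and the strategies of his opponents.

- **Step 1.** When he plays uniformly, we show that the stage-game payoff of an action is the conditional expectation of utility plus continuation value, given his whole history and that action.
- **Step 2.** We multiply by a likelihood ratio. The two quantities then have equal expectations under any of his strategies.
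- **Step 3.** We apply the stage-game equilibrium inequality and sum over time.

## 4 Compression of Private and Common Information

The definitions in this section are due to OTT.

### 4.1 Sufficient private information

**Definition 1 (Sufficient private information).** Let
$$
S^i_1=\phi^i_1(Y^i_1,Z_1),\qquad S^i_{t+1}=\phi^i_{t+1}(S^i_t,Y^i_{t+1},Z_{t+1},A^i_t)
$$
for commonly known maps $\phi^i_t$, so that $S^i_t$ is a function of $H^i_t$ with values in a finite set $\mathcal S^i_t$. These variables are *sufficient private information* if, for every profile $g$ in which each $g^j_t$ depends only on $(S^j_t,C_t)$,
$$
\mathbb P^g(x_t,s^{-i}_t\mid h^i_t)=\mathbb P^g(x_t,s^{-i}_t\mid s^i_t,c_t)
\tag{2}
$$
for all $i$, $t$, $x_t$, $s^{-i}_t$ and all $h^i_t$ of positive probability.

We fix such variables for the rest of the paper.

### 4.2 CIB belief system

A *belief vector* at time $t$ is a tuple $\pi=(\pi^1,\dots,\pi^N)$ of PMFs on $\mathcal X_t\times\mathcal S_t$. We write $\pi^i(s^i)$ for a marginal of $\pi^i$ and $\pi^i(x,s^{-i}\mid s^i)$ for the conditional PMF. The latter may be chosen arbitrarily when $\pi^i(s^i)=0$.

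**Definition 2 (SIB strategy).** A *sufficient information based* (SIB) strategy $\sigma^i$ specifies a PMF $\sigma^i_t(\cdot\mid\pi,s^i)$ on $\mathcal A^i_t$ for every time $t$, belief vector $\pi$ and $s^i\in\mathcal S^i_t$.

Fix a SIB profile $\sigma$, and let primes denote values at time $t+1$. When agent $i$ chooses $a^i$ and the others follow $\sigma$, one stage of play is described by the kernel
$$
\begin{aligned}
R^i_t(a^{-i},x',s',z'\mid\pi,x,s,a^i)
={}&\prod_{j\ne i}\sigma^j_t(a^j\mid\pi,s^j)\\
&\times\sum_{y'}K_t(x',y',z'\mid x,a)\prod_{j\in\mathcal N}\mathbf 1\{s'^j=\phi^j_{t+1}(s^j,y'^j,z',a^j)\}.
\end{aligned}
\tag{3}
$$

**Definition 3 (Consistent CIB belief system).** Put
$$
F^i_t(x',s',z'\mid\pi)=\sum_{x,s,a}\pi^i(x,s)\,\frac{1}{|\mathcal A^i_t|}\,R^i_t(a^{-i},x',s',z'\mid\pi,x,s,a^i).
\tag{4}
$$
Let $\psi^{\sigma,i}_{t+1}(\pi,z')$ be the conditional PMF of $(x',s')$ given $z'$ under $F^i_t(\cdot\mid\pi)$. Let $\Pi^i_1$ be the conditional PMF of $(X_1,S_1)$ given $Z_1$, and set
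$$
\Pi_{t+1}=\psi^\sigma_{t+1}(\Pi_t,Z_{t+1}).
$$
Whenever the conditioning observation has probability zero, any preassigned PMF may be used.

The vector $\Pi_t$ is a function of $C_t$, and we write $\pi_t$ for its value at $c_t$. We identify $\sigma^j$ with the behavioral strategy $h^j_t\mapsto\sigma^j_t(\cdot\mid\pi_t,s^j_t)$. The map $c_t\mapsto\pi_t$ is thus part of every agent's strategy, and the other agents keep using it when one agent deviates.

## 5 Sequential Decomposition

### 5.1 Stage-games and the main theorem

Let $V^i_{t+1}$, $i\in\mathcal N$, be real functions of a belief vector and of agent $i$'s sufficient private information at time $t+1$. In the stage-game $G_t(V_{t+1},\pi)$, agent $i$ observes $s^i$, holds the belief $\pi^i(\cdot\mid s^i)$, and receives his current utility plus the continuation value $V^i_{t+1}$. The update rule $\psi^\sigma$ is held fixed.

His expected payoff from action $a^i$ against $\sigma^{-i}_t$ is
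$$
\begin{aligned}
Q^i_t(\pi,s^i,a^i)=\sum_{x,s^{-i},a^{-i},x',s',z'}&\pi^i(x,s^{-i}\mid s^i)\,R^i_t(a^{-i},x',s',z'\mid\pi,x,s,a^i)\\
&\times\Big[u^i_t(x,a)+V^i_{t+1}\big(\psi^\sigma_{t+1}(\pi,z'),s'^i\big)\Big].
\end{aligned}
\tag{5}
$$

**Theorem 1 (Sequential decomposition; OTT, Theorem 2).** *Consider the finite game of Section 2, with sufficient private information as in Definition 1. Let $\sigma$ be a SIB profile with consistent update rule $\psi^\sigma$. Starting from $V^i_{T+1}=0$, define $Q^i_t$ by (5) and*
$$
V^i_t(\pi,s^i)=\sum_{a^i}\sigma^i_t(a^i\mid\pi,s^i)\,Q^i_t(\pi,s^i,a^i).
\tag{6}
$$
*Suppose that, for every $t$ and every value $\pi$ of $\Pi_t$, the profile $\sigma_t$ is a BNE of $G_t(V_{t+1},\pi)$. That is,*
$$
Q^i_t(\pi,s^i,a^i)\le V^i_t(\pi,s^i)\qquad\text{for all } i,\ a^i \text{ and } s^i \text{ with } \pi^i(s^i)>0.
\tag{7}
$$
*Then $\sigma$ is a BNE of the dynamic game.*

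The proof uses one lemma. Fix an agent $i$. Write $\mathbb P^{g}$ and $\mathbb E^{g}$ for probability and expectation when he uses the behavioral strategy $g$ and the others use $\sigma^{-i}$ with $\psi^\sigma$. Abbreviate
$$
\mathsf u_t=u^i_t(X_t,A_t),\qquad \mathsf V_t=V^i_t(\Pi_t,S^i_t),\qquad \mathsf Q_t=Q^i_t(\Pi_t,S^i_t,A^i_t).
$$

### 5.2 A one-stage identity (Steps 1 and 2)

**Lemma 1.** *Let $\sigma$ be any SIB profile with consistent update rule $\psi^\sigma$. Let $V^i_{t+1}$ be any function, and define $Q^i_t$ by (5). For every behavioral strategy $g$ of agent $i$, we have $\Pi^i_t(S^i_t)>0$ with $\mathbb P^g$-probability one, and*
$$
\mathbb E^g[\mathsf u_t+\mathsf V_{t+1}]=\mathbb E^g[\mathsf Q_t].
\tag{8}
$$

*Proof.* **Step 1.** Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ correspond to agent $i$ choosing his action uniformly at every history. By (1) and (3), given everything that precedes the actions at time $t$, the $\tilde{\mathbb P}$-law of $(A_t,X_{t+1},S_{t+1},Z_{t+1})$ is
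$$
\frac{1}{|\mathcal A^i_t|}\,R^i_t(a^{-i},x',s',z'\mid\Pi_t,X_t,S_t,a^i).
\tag{9}
$$
It follows that
$$
\tilde{\mathbb P}(x_t,s_t\mid c_t)=\pi^i_t(x_t,s_t)\qquad\text{whenever }\tilde{\mathbb P}(c_t)>0.
\tag{10}
$$
Indeed, at $t=1$ this is the definition of $\Pi^i_1$. If it holds at $t$, then averaging (9) shows that $(X_{t+1},S_{t+1},Z_{t+1})$ has law $F^i_t(\cdot\mid\pi_t)$ given $c_t$. Conditioning on $z_{t+1}$ gives (10) at $t+1$.

Now let $\tilde{\mathbb P}(h^i_t)>0$. Then $\pi^i_t(s^i_t)>0$ by (10). Under $\tilde{\mathbb P}$, the strategy of every agent $j$ depends only on $(S^j_t,C_t)$, so (2) applies. Together with (10), it shows that $(X_t,S^{-i}_t)$ has law $\pi^i_t(\cdot\mid s^i_t)$ given $h^i_t$.

Multiply this law by (9) and condition on $A^i_t=a^i$, which just removes the factor $1/|\mathcal A^i_t|$. What remains are the weights in (5). Hence
$$
\tilde{\mathbb E}[\mathsf u_t+\mathsf V_{t+1}\mid H^i_t,A^i_t]=\mathsf Q_t.
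\tag{11}
$$

**Step 2.** Replacing the uniform strategy by $g$ multiplies each path probability (1) by
$$
L_t=\prod_{\tau=1}^{t}|\mathcal A^i_\tau|\;g_\tau(A^i_\tau\mid H^i_\tau).
$$
In particular, a path that is possible under $g$ is possible under uniform play, which proves the positivity claim. By perfect recall, $L_t$ is a function of $(H^i_t,A^i_t)$. Therefore (11) gives
$$
\mathbb E^g[\mathsf u_t+\mathsf V_{t+1}]
=\tilde{\mathbb E}\big[L_t(\mathsf u_t+\mathsf V_{t+1})\big]
=\tilde{\mathbb E}[L_t\mathsf Q_t]
=\mathbb E^g[\mathsf Q_t].\qquad\square
$$

### 5.3 Summation over time (Step 3)

*Proof of Theorem 1.* Let $g$ be any behavioral strategy of agent $i$. Sum (8) over $t$ and use $\mathsf V_{T+1}=0$ to get
$$
\mathbb E^g[U^i]=\mathbb E[\mathsf V_1]+\sum_{t=1}^T\mathbb E^g[\mathsf Q_t-\mathsf V_t].
\tag{12}
$$
The first term does not depend on $g$, because $\mathsf V_1$ is a function of $(Y^i_1,Z_1)$. Every term of the sum is at most zero, by (7) and the positivity claim in Lemma 1. When $g=\sigma^i$, every term of the sum equals zero by (6). So $\sigma^i$ is a best response, and $i$ was arbitrary. $\square$

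**Remark 1.** The proof uses (2) for only $N$ profiles: those in which one agent plays uniformly and the others follow $\sigma$. It needs no regularity of the value functions, since $\Pi_t$ takes finitely many values.

**Remark 2.** If (7) holds only up to an additive error $\varepsilon_t$ at time $t$, then (12) shows that no deviation gains more than $\sum_t\varepsilon_t$.

### 5.4 Closedness of best response

The next result, on which the original proof rests, was not used above. It follows from the same identity.

**Theorem 2 (OTT, Theorem 1).** *Consider the finite game of Section 2, with sufficient private information as in Definition 1. Let $\sigma$ be any SIB profile, and let agents $-i$ use $\sigma^{-i}$ with $\psi^\sigma$. Then some SIB strategy of agent $i$, used with $\psi^\sigma$, is a best response among all his behavioral strategies.*

*Proof.* Start from $V^i_{T+1}=0$, define $Q^i_t$ by (5), and replace (6) by $V^i_t(\pi,s^i)=\max_{a^i}Q^i_t(\pi,s^i,a^i)$. Identity (12) still holds, because Lemma 1 allows any continuation function. Every term of its sum is at most zero. All these terms vanish for the SIB strategy that picks a maximizing action at each $(\pi,s^i)$. $\square$

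## 6 An Illustrative Example

We check (7) in the two-stage zero-sum game of OTT, Section 6.

The state $X_1$ is uniform on $\{-1,1\}$. Alice observes it and takes a hidden action $A\in\{-1,1\}$, which earns her $c$ if $A=1$ and $0$ otherwise. The next state is $X_2=X_1A$. Both agents observe $Z_2$, which equals $X_1$ with probability $0.8$ and $-X_1$ otherwise. Bob then chooses $B\in\{-1,1\}$. Alice earns a further $2$ if $X_2=B=1$, a further $1$ if $X_2=B=-1$, and nothing otherwise.

Alice's sufficient private information is $X_t$, and Bob's is empty.

Let $q$ be the probability of $X_2=1$ under Bob's CIB belief. His actions $1$ and $-1$ cost him $2q$ and $1-q$, respectively. So (7) holds at $t=2$ if he plays $1$ exactly when $q\le 1/3$.

Let Alice always play $A=1$. Then $q=0.2$ after $Z_2=-1$ and $q=0.8$ after $Z_2=1$, so Bob plays $B=-Z_2$. Alice's payoffs (5) at $t=1$ are:

| | $A=1$ | $A=-1$ |
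|---|---|---|
| $X_1=1$ | $c+0.4$ | $0.8$ |
| $X_1=-1$ | $c+0.2$ | $1.6$ |

Thus (7) holds whenever $c\ge 1.4$, and by Theorem 1 this SIB profile is then a BNE. OTT obtain existence for $c>24$ from an existence theorem for discontinuous games.

## 7 The Case with No Common Observations

Suppose that every $\mathcal Z_t$ is a singleton. The conditioning in Definition 3 is then vacuous, and $\Pi_1,\dots,\Pi_T$ is a deterministic sequence. Section 5 applies unchanged, so any SIB profile satisfying (5)–(7) along this sequence is a BNE. This gives Corollary 1 of OTT.

## 8 Conclusion

In finite games with sufficient private information, sequential decomposition and closedness of best response both follow from identity (12). The identity rests on two facts: (i) an agent's CIB belief is the true conditional law given the common information when he plays uniformly; (ii) the likelihood ratio of any deviation with respect to uniform play is known to that agent. Whether the decomposition has a solution in a given game remains a separate question.

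## Appendix: Comparison with the Original Formulation

**Information and beliefs.** OTT write $H^i_t$ as a pair $(P^i_t,C_t)$ of private and common information. Our Definition 1 restates conditions (i)–(iii) of their Definition 1. Substituting (3) into (4) gives the function $F^i_t$ of their Definition 4. They assign the uniform PMF after an observation of probability zero, and allow other choices in their Remark 8. Definition 3 covers all such choices.

**Stage-games.** OTT denote agent $i$'s stage-game belief by $\pi^{\psi^\sigma,i}_t(x_t,s^{-i}_t)$. As in their Lemma 2 and Corollary 1, this is the belief conditional on $s^i_t$, and (5) displays the conditioning. Their expected stage payoff from a mixed action against $\sigma^{-i}_t$ is the corresponding average of $Q^i_t$. Their value recursion is therefore (6).

**Hypothesis.** OTT require a stage-game BNE $\hat\sigma_t$ that also satisfies $\hat\sigma_t=\sigma_t$. Since every pure action is an admissible stage-game deviation, this implies (7).

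**Conclusion.** A SIB-BNE in their Definition 5 is a SIB profile from which no agent gains by any behavioral deviation, while the others keep $\sigma^{-i}$ and $\psi^\sigma$. This is the conclusion of Theorem 1.

## References

Guvercin U, Djouadi S, Charalambous CD (2026) Existence of Nash equilibria in decentralized POMDPs with delayed sharing patterns: A dynamic programming approach. arXiv:2612.10104

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. In: Proceedings of the 19th International Conference on Machine Learning

Kuhn HW (1953) Extensive games and the problem of information. In: Contributions to the Theory of Games II. Princeton University Press

Kumar PR, Varaiya P (1986) Stochastic Systems: Estimation, Identification, and Adaptive Control. Prentice-Hall

Nayyar A, Gupta A, Langbort C, Başar T (2014) Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games. IEEE Transactions on Automatic Control 59

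Ouyang Y, Tavafoghi H, Teneketzis D (2017) Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition. IEEE Transactions on Automatic Control 62. arXiv:1510.07001

Ouyang Y, Tavafoghi H, Teneketzis D (2023) An approach to stochastic dynamic games with asymmetric information and hidden actions. arXiv:2301.05288

Precup D, Sutton RS, Singh S (2000) Eligibility traces for off-policy policy evaluation. In: Proceedings of the 17th International Conference on Machine Learning

Tang D, Tavafoghi H, Subramanian V, Nayyar A, Teneketzis D (2023) Dynamic games among teams with delayed intra-team information sharing. Dynamic Games and Applications 13. arXiv:2102.11920

Tang D, Subramanian V, Teneketzis D (2024) Information compression in dynamic games. arXiv:2407.12318

Tavafoghi H, Ouyang Y, Teneketzis D (2018) A unified approach to dynamic decision problems with asymmetric information, Part II: Strategic agents. arXiv:1812.01132

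Tavafoghi H, Ouyang Y, Teneketzis D (2022) A unified approach to dynamic decision problems with asymmetric information: Nonstrategic agents. IEEE Transactions on Automatic Control 67. arXiv:1812.01130

Vasal D, Sinha A, Anastasopoulos A (2019) A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information. IEEE Transactions on Automatic Control 64. arXiv:1508.06269

von Stengel B (1996) Efficient computation of behavior strategies. Games and Economic Behavior 14

Witsenhausen HS (1988) Equivalent stochastic control problems. Mathematics of Control, Signals and Systems 1
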